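\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,geometry,natbib,hyperref}
\allowdisplaybreaks
\newcommand{\E}{\operatorname{E}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Likelihood distortion and sufficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Di Noia, Ruggeri and Mira measure Bayesian robustness w.r.t.\ the likelihood by composing the distribution function of the model with a distortion. In their main example, an exponential model under power distortion, the local sensitivity is a function of the sufficient statistic. We ask which models and distortions allow such a reduction of the data, and we answer the question for all real-analytic models on an interval. Suppose that the posterior and its sensitivity to a single non-trivial distortion can be recovered from a bounded number of continuous statistics. Then, after a change of variable, the model lies in a location--scale family of one of two explicit types. No invariance is assumed: it is forced by the distortion. Consequently, in the Gamma, Beta and inverse Gaussian families, every non-trivial distortion requires $n$ statistics for $n$ observations. Under power distortion, the exponential example is the only one up to a change of variable. We also list all full exponential families and distortions for which the sensitivity of the posterior mean is a function of the sufficient statistic.
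\end{abstract}

\section{Introduction}
\label{sec:intro}
\subsection{Background and contributions}
Distortion functions were used by \cite{arias} to build classes of priors. \cite{dinoia} apply them to the likelihood. They replace the distribution function $F(x|\theta)$ by $h_\alpha(F(x|\theta))$, where $h_{\alpha_0}$ is the identity, and show that the derivative in $\alpha$ of a posterior expectation is a posterior covariance. For an exponential sample with a $\mathrm{Gamma}(a,b)$ prior and $h_\alpha(u)=1-(1-u)^\alpha$, their Example~3 gives the sensitivity of the posterior mean as
\begin{equation}
\label{eq:source}
-\frac{(a+n)\sum_{i=1}^n x_i}{(b+\sum_{i=1}^n x_i)^2}.
\end{equation}
Here an analyst who has kept only the sufficient statistic can still check robustness. On the other hand, their Example~1 points out that a distorted exponential family need not be an exponential family. This leads to our question. \emph{For which models and distortions can robustness be assessed from a fixed number of summary statistics?} The question matters whenever the raw data are discarded or withheld. We allow the summary to be much longer than the sufficient statistic, provided that its length does not grow with $n$.

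The closest earlier results describe exponential families that are invariant under a group. \cite{dynkin} showed that a smooth location family is an exponential family exactly when its log density is an exponential polynomial. With a one-dimensional sufficient statistic, only the normal and Gamma types remain; see \cite{lindley}, \cite{ferguson} and, for arbitrary groups, \cite{borges}. \cite{piccioni} reach the same two types by prescribing how one quantile of a natural exponential family moves with the parameter. These classifications start from an invariance property of the model or of a quantile. No such property is given in our problem, where the model, the distortion and the number of statistics are all unknown.

Our main result, Theorem~\ref{thm:main}, is that one distortion with a finite summary already forces a location--scale structure. It holds for any number of parameters and includes curved exponential families. From it we derive the complete list of models and distortions with a finite summary. In particular, we determine when an exponential family remains one after distortion, and we show that \eqref{eq:source} is essentially the only example for power distortion.

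The central step concerns a kernel $\sum_j a_j(x)b_j(\theta)$ composed with an unknown function. \cite{park} proves a rigidity lemma of this kind for irrational powers, and the special form $\Psi(a(x)+b(\theta))$ that we meet is familiar from \cite{elekes}. Our proof borrows the use of K\"ahler differentials from \cite{ax}. From web geometry \citep{blaschke} it borrows the idea that an additive relation among three foliations yields a group. The use of $\partial_\theta F$ to detect transformation families appears in \cite{lindley} and \cite{efron}.

\subsection{Notation and setting}
The observations $x_{1:n}$ are i.i.d.\ with distribution function $F(x|\theta)$ and density $f(x|\theta)$. We write $\mathcal L$ for the likelihood, $\Pi$ for the prior of the random parameter $\vartheta$, and $\Pi^n$ for the posterior. The following assumption is in force throughout.

\begin{assumption}
\label{ass:model}
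The sample space $\X\subseteq\R$ is an open interval, and $\Theta\subseteq\R^k$ is open and connected. The function $F$ is real-analytic on $\X\times\Theta$ and is not constant in $\theta$. Moreover, $f>0$ on $\X\times\Theta$.
\end{assumption}

A function $H(x,\theta)$ has \emph{finite rank} if $H=\sum_{j=1}^m a_j(x)b_j(\theta)$ for some finite $m$. Equivalently, its sections $H(\cdot,\theta)$ span a finite-dimensional space. When $m$ is minimal, the $a_j$ are linearly independent, as are the $b_j$, and all of them are linear combinations of sections of $H$. They therefore inherit the regularity of $H$.

The model is an \emph{exponential family}, possibly curved, if $\log f$ has finite rank. An \emph{exponential polynomial} is a solution on $\R$ of a non-trivial homogeneous linear differential equation with constant coefficients. Equivalently, it is a finite sum $\sum_j P_j(z)e^{\lambda_jz}$ with polynomials $P_j$ and $\lambda_j\in\CC$.

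\subsection{Organisation of the paper}
Section~\ref{sec:summary} computes the number of statistics that a sensitivity analysis requires. Section~\ref{sec:class} classifies the models and distortions for which this number is bounded. Section~\ref{sec:special} treats power distortion, full exponential families and the posterior mean. Section~\ref{sec:disc} discusses the scope of the results. All proofs are in Appendix~\ref{sec:proofs}.

\section{Local sensitivity and data reduction}
\label{sec:summary}
By Theorem~1 of \cite{dinoia}, under a domination condition, the derivative at $\alpha_0$ of the distorted posterior expectation of $g(\vartheta)$ is
\begin{equation}
\label{eq:delta}
\delta_n^w(g)=\cov_{\Pi^n}\Big[g(\vartheta),\sum_{i=1}^n w(F(x_i|\vartheta))\Big],
\qquad w(u)=\frac{\partial}{\partial\alpha}\log h_\alpha'(u)\Big|_{\alpha=\alpha_0}.
\end{equation}
We call any continuously differentiable $w:(0,1)\to\R$ a \emph{direction}, and take the covariance in \eqref{eq:delta} as the definition of $\delta_n^w$. Adding a constant to $w$ has no effect. Thus the power distortions $u^\alpha$ and $1-(1-u)^\alpha$ have directions $\log u$ and $\log(1-u)$. Whenever a prior and a direction appear together, we require the following.

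\begin{assumption}
\label{ass:prior}
The prior has full support in $\Theta$. For every sample and every $i$, the function $(1+|\theta|)(1+|w(F(x_i|\theta))|)\mathcal L(\theta)$ is $\Pi$-integrable.
\end{assumption}

This holds for any positive prior density that decays fast enough outside compact subsets of $\Theta$. None of our conclusions depends on which such prior is used.

\begin{definition}
A continuous map $S:\X^n\to\R^d$ is a \emph{summary} for $w$ if any two samples with the same value of $S$ give the same posterior, and the same $\delta_n^w(g)$ for every bounded measurable $g$. The direction $w$ is \emph{compressible} if it has summaries whose dimension $d$ is bounded in $n$.
\end{definition}

Let $E_w$ be the linear span of the functions
\[
x\mapsto\frac{\partial}{\partial x}\{H(x,\theta)-H(x,\theta')\},
\qquad H\in\{\log f,\ w\circ F\},\quad \theta,\theta'\in\Theta,
\]
and let $d_w=\dim E_w\le\infty$. The next result adapts the classical argument of \cite{koopman} and \cite{dynkin} to sensitivities.

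\begin{theorem}
\label{thm:dim}
The least dimension of a summary for $w$ at sample size $n$ is $\min(n,d_w)$. In particular, $w$ is compressible if and only if both $\log f$ and $w\circ F$ have finite rank.
\end{theorem}

Hence a direction that is not compressible allows no reduction of dimension at any sample size.

\begin{example}
Let $X\sim\mathcal N(0,\sigma^2)$. The skewing distortion of \cite{dinoia} has $h_\alpha'(u)=2\Phi(\alpha\Phi^{-1}(u))$, so $w(F(x|\sigma))=\sqrt{2/\pi}\,x/\sigma$ and $d_w=2$. The sufficient statistic $\sum x_i^2$ is not a summary, but $(\sum x_i,\sum x_i^2)$ is one.
\end{example}

\section{Models with a compressible distortion}
\label{sec:class}
We now state the main result.

\begin{theorem}
\label{thm:main}
The model has a non-constant compressible direction if and only if
\begin{equation}
\label{eq:ls}
F(x|\theta)=G\Big(\frac{t(x)-\mu(\theta)}{\sigma(\theta)}\Big),
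\end{equation}
where $t:\X\to\R$ is an increasing analytic diffeomorphism, $\mu$ and $\sigma>0$ are analytic, $G$ is a distribution function with density $e^q$, and one of the following holds:
\begin{enumerate}
\item[(i)] $\sigma\equiv1$ and $q$ is an exponential polynomial;
\item[(ii)] $\sigma$ is not constant and $q$ is a polynomial.
\end{enumerate}
\end{theorem}

The pairs $(\mu(\theta),\sigma(\theta))$ need not form a group. For example, they may trace an arbitrary analytic curve. The theorem also applies to distortions that are not infinitesimal.

\begin{corollary}
\label{cor:finite}
Let $h$ be a distortion function other than the identity, twice continuously differentiable with $h'>0$ on $(0,1)$. Then $F$ and $h\circ F$ are both exponential families if and only if $\log h'$ is compressible. In that case the model has the form \eqref{eq:ls}, of type (i) or (ii).
\end{corollary}

It remains to identify the compressible directions. We say that \eqref{eq:ls} has a \emph{fixed quantile} if $\mu+\sigma z_0$ is constant for some $z_0\in\R$. After shifting $t$ and the argument of $G$, we may then assume that $\mu\equiv0$.

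\begin{theorem}
\label{thm:dir}
Consider a model as in Theorem~\ref{thm:main}, and put $\phi=w\circ G$. The direction $w$ is compressible if and only if
\begin{enumerate}
\item[(a)] $\phi$ is an exponential polynomial, for type (i);
\item[(b)] $\phi$ is a polynomial, for type (ii) without a fixed quantile;
\item[(c)] $s\mapsto\phi(e^s)$ and $s\mapsto\phi(-e^s)$ are exponential polynomials, for type (ii) with $\mu\equiv0$.
\end{enumerate}
\end{theorem}

One compressible direction therefore brings many others with it.

\begin{corollary}
\label{cor:dense}
Either no non-constant direction is compressible, or the square-integrable compressible directions are dense in $L^2(0,1)$.
\end{corollary}

\begin{example}
In the two-parameter LogNormal family, the compressible directions are the polynomials in $\Phi^{-1}(u)$. For a polynomial of degree $p\ge2$ we have $d_w=p$, and the first $p$ sample moments of $\log x_i$ form a summary.
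\end{example}

\begin{remark}
The proof of Theorem~\ref{thm:main} studies the velocities $-\partial_{\theta_j}F/f$ with which the quantiles move. We show that, as vector fields on $\X$, they span a Lie algebra of dimension at most two. The starting point is that $W=w(F)$ has finite rank, while $r=-w''(F)/w'(F)^2$ is a ratio of finite-rank functions. If $W$ and $r$ are algebraically independent, or lie on a curve of positive genus, a location structure follows. If they lie on a rational curve, an analysis of zeros and poles gives a location--scale structure.
\end{remark}

\section{Specific distortions and models}
\label{sec:special}
\subsection{Summaries under power distortion}

\begin{proposition}
\label{prop:power}
Fix $\theta_0\in\Theta$ and let $F_0=F(\cdot|\theta_0)$. The direction $\log u$ is compressible if and only if $F(x|\theta)=F_0(x)^{c(\theta)}$ for some $c(\theta)>0$. The direction $\log(1-u)$ is compressible if and only if $1-F(x|\theta)=(1-F_0(x))^{c(\theta)}$ for some $c(\theta)>0$. In no model are both compressible.
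\end{proposition}

In either case a monotone function of $X$ is exponentially distributed. So \eqref{eq:source} has no other analogue, however many additional statistics are allowed. Moreover, in every model, checking both power distortions requires $n$ statistics.

\subsection{Summaries in full exponential families}
We call the model a \emph{full exponential family} if
\[
f(x|\theta)=\exp\{\theta^\top T(x)+B(x)-A(\theta)\},
\]
with $1,T_1,\dots,T_k$ linearly independent. Recall that $\Theta$ is open in $\R^k$.

\begin{theorem}
\label{thm:full}
A full exponential family has a non-constant compressible direction if and only if there is an analytic change of variable $Y=y(X)$, with $y'\ne0$, such that one of the following holds for all $\theta$:
\begin{enumerate}
\item[(a)] $Y$ is normal;
\item[(b)] $Y$ is Gamma with a fixed shape;
\item[(c)] $Y$ has density proportional to $\exp\{-(y/\sigma(\theta))^{2m}\}$ on $\R$, with a fixed integer $m\ge2$.
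\end{enumerate}
\end{theorem}

\begin{example}
By Theorem~\ref{thm:full}, no full family with $k\ge3$ has a non-constant compressible direction. For $k=2$ we need $\spn(1,T_1,T_2)=\spn(1,y,y^2)$, so the curve $T(\X)$ must be a parabola. For the two-parameter Gamma, Beta and inverse Gaussian families, this curve is traced by
\[
(\log x,\,x),\qquad(\log x,\,\log(1-x)),\qquad(x,\,1/x).
\]
Each has an asymptote, so none is a parabola. In these families two statistics determine the posterior, yet every non-constant direction requires $n$ statistics. No distortion as in Corollary~\ref{cor:finite} turns any of them into an exponential family.
\end{example}

\subsection{Local sensitivity of the posterior mean}
So far a summary has had to serve all functions $g$. We now ask only that the sensitivity of the posterior mean be a function of the sufficient statistic, as it is in \eqref{eq:source}.

\begin{theorem}
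\label{thm:mean}
Consider a full exponential family, a non-constant direction $w$, the function $g(\vartheta)=\vartheta$, and any one sample size $n\ge2k+1$. The following are equivalent:
\begin{enumerate}
\item[(1)] $\delta_n^w(g)$ depends on the sample only through $\sum_{i=1}^nT(x_i)$;
\item[(2)] $d_w=k$;
\item[(3)] after a change of variable as in Theorem~\ref{thm:full}, the model and $w$ appear in Table~\ref{tab:list}.
\end{enumerate}
\end{theorem}

\begin{table}[!ht]
\centering
\begin{tabular}{lll}
\hline
Law of $Y$ & Reference law & Direction $w(u)$\\
\hline
$\mathcal N(\mu,1)$ or $\mathcal N(\mu,\sigma^2)$ & $\mathcal N(0,1)$ & $c_0+c_1z+c_2z^2$\\
$\mathcal N(c\sigma^2,\sigma^2)$, $c\in\R$ known & $\mathcal N(0,1)$ & $c_0+c_2z^2$\\
$\mathrm{Gamma}(a,\beta)$, $a$ known & $\mathrm{Gamma}(a,1)$ & $c_0+c_1\log z+c_2z$\\
Density $\propto e^{-(y/\sigma)^{2m}}$, $m\ge2$ known & The case $\sigma=1$ & $c_0+c_2z^{2m}$\\
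\hline
\end{tabular}
\caption{The unknown parameters range over an open set. Here $z$ is the $u$-quantile of the reference law if $y$ is increasing, and its $(1-u)$-quantile if $y$ is decreasing.}
\label{tab:list}
\end{table}

Formula \eqref{eq:source} corresponds to the third row, with $a=1$ and $w=-z$.

\section{Discussion}
\label{sec:disc}
A sufficient statistic retains everything needed for inference within a model, but rarely what is needed to distort the model. Adding finitely many statistics repairs this only for the models of Theorem~\ref{thm:main}. The distinction separates families that are often fitted side by side: the LogNormal has a dense set of compressible directions, whereas the Gamma has no non-constant one. When the raw data are available, the posterior sampling approximation of \cite{dinoia} applies in either case.

Our results concern exact summaries of i.i.d.\ univariate data under Assumption~\ref{ass:model}. They do not cover discrete models, supports that depend on $\theta$, or densities that are not analytic. They also leave open how many statistics are needed to recover the sensitivities up to a prescribed error.

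\appendix
\section{Proofs}
\label{sec:proofs}
\subsection*{Proofs for Section~\ref{sec:summary}}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
The sample itself is a summary of dimension $n$. If $d_w<\infty$, let $\psi_1',\dots,\psi_{d_w}'$ be a basis of $E_w$. For $H\in\{\log f,w\circ F\}$ and a fixed $\theta_0$, we can write
\begin{equation}
\label{eq:expand}
H(x,\theta)=H(x,\theta_0)+c_0(\theta)+\sum_{j=1}^{d_w}c_j(\theta)\psi_j(x).
\end{equation}
Terms free of $\theta$ affect neither the posterior nor \eqref{eq:delta}, so $(\sum_i\psi_j(x_i))_j$ is a summary. By \eqref{eq:expand}, both functions $H$ have finite rank. Conversely, if both have finite rank, then $d_w<\infty$.

For the lower bound, take two samples $x_{1:n},x'_{1:n}$ with the same value of a summary $S$, and put $\Delta_H(\theta)=\sum_i\{H(x_i,\theta)-H(x_i',\theta)\}$. The posteriors agree, so $\Delta_{\log f}$ is $\Pi$-a.s.\ constant. The sensitivities agree, so $\Delta_{w\circ F}$ has zero posterior covariance with every bounded $g$, and it too is a.s.\ constant. By continuity and full support, both are constant on $\Theta$. Hence $\sum_i\psi(x_i)=\sum_i\psi(x_i')$ whenever $\psi'\in E_w$.

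Let $m=\min(n,d_w)$, and take linearly independent $\psi_1',\dots,\psi_m'\in E_w$. There are points $x_1,\dots,x_m$ with $\det(\psi_j'(x_i))\ne0$. Fix the remaining observations. By the inverse function theorem, the map $x_{1:m}\mapsto(\sum_i\psi_j(x_i))_j$ is injective on a non-empty open subset of $\R^m$. Thus $S$ is continuous and injective there, and invariance of domain gives $d\ge m$.
\end{proof}

\subsection*{Proofs for Section~\ref{sec:class}}
We first prove a local statement over $\CC$. Subscripts $x$ and $\theta$ denote partial derivatives.

\begin{proposition}
\label{prop:local}
Let $W$ and $K$ be holomorphic functions of finite rank on a product of open discs $D_1\times D_2\subset\CC^2$, with $W_x$ and $W_\theta$ nowhere zero. Put
\[
v=\frac{W_\theta}{W_x},\qquad r=\frac1{W_x}\Big(K_x-\frac{W_{xx}}{W_x}\Big),
\]
and suppose that $r_\theta=vr_x$. Then, on some smaller product of discs,
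\begin{equation}
\label{eq:velocity}
v(x,\theta)=\frac{b_0(\theta)+b_1(\theta)t(x)}{t'(x)}
\end{equation}
with holomorphic $b_0,b_1,t$ and $t'\ne0$.
\end{proposition}

Let $\M$, $\M_1$ and $\M_2$ be the fields of meromorphic functions on $D_1\times D_2$, $D_1$ and $D_2$. Let $\I\subset\M$ be the kernel of $\partial_\theta-v\partial_x$. In the local coordinates $(W,\theta)$, the field $\I$ consists of the functions of $W$ alone. It is preserved by $\partial_W:=W_x^{-1}\partial_x$, and it contains $W$ and $r$. Shrinking the discs embeds each of these fields in a larger one.

For a field $L\supseteq\CC$, let $\Omega_L$ be its space of K\"ahler differentials. This is the $L$-vector space generated by symbols $da$, $a\in L$, subject only to $\CC$-linearity and the Leibniz rule. These are not the differentials of calculus: for instance, $d(e^x)\ne e^x\,dx$. We use three standard facts; see \citet[Chapter~16]{eisenbud} for background.
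\begin{enumerate}
\item[(D1)] The differentials of a transcendence basis of $L$ over $\CC$ form a basis of $\Omega_L$. Hence, for $L\subseteq L'$, the space $\Omega_L$ embeds in $\Omega_{L'}$, and $L$-independent elements remain $L'$-independent.
\item[(D2)] Let $L_1,\dots,L_m$ be fields of meromorphic functions of $m$ distinct independent variables. Then $L_1\otimes_\CC\dots\otimes_\CC L_m$ embeds in the meromorphic functions of all the variables. By (D1), the subspaces spanned by the $\Omega_{L_i}$ therefore form a direct sum.
\item[(D3)] A derivation $\partial$ of $L$ over $\CC$ defines a contraction $i_\partial(a\,db)=a\,\partial b$ and a Lie derivative $L_\partial(a\,db)=(\partial a)\,db+a\,d(\partial b)$. They satisfy $i_\partial L_\partial=\partial\, i_\partial$.
\end{enumerate}
We write $i_x,L_x,L_\theta$ for the operators associated with $\partial_x$ and $\partial_\theta$. Fix finitely generated extensions $\mathcal A\subset\M_1$ and $\mathcal B\subset\M_2$ of $\CC$ that contain the factors of $W$ and $K$ and their first two derivatives. Then $W$ and $r$ lie in the compositum $\mathcal{AB}$.

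\begin{lemma}
\label{lem:web}
Suppose that some non-zero $\gamma\in\Omega_\I$ equals $\omega_1+\omega_2$, with $\omega_j\in\Omega_{\M_j}$. Then \eqref{eq:velocity} holds locally with $b_1=0$.
\end{lemma}

\begin{proof}
Fix $(x_0,\theta_0)$, and let $(x_1,x_2,\theta_1,\theta_2)$ range over a small polydisc centred at $(x_0,x_0,\theta_0,\theta_0)$. By the implicit function theorem, define $\tau_1,\tau_2$ near $x_0$ through
\[
W(\tau_i,\theta_2)=W(x_i,\theta_1)=:z_i,\qquad i=1,2.
\]
The submersions $(x_i,\theta_1)$ and $(\tau_i,\theta_2)$ induce two embeddings of $\M$ in the meromorphic functions on the polydisc. These embeddings agree on $\I$, so they send $\gamma$ to the same differential. With brackets denoting substitution, this reads
\[
\omega_1[x_i]+\omega_2[\theta_1]=\omega_1[\tau_i]+\omega_2[\theta_2],\qquad i=1,2.
\]
If $\omega_1=0$, then (D2) gives $\omega_2=0$, contrary to $\gamma\ne0$. So $\omega_1\ne0$, and subtraction yields
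\[
\omega_1[x_1]-\omega_1[x_2]-\omega_1[\tau_1]+\omega_1[\tau_2]=0.
\]
By (D2), the functions $x_1,x_2,\tau_1,\tau_2$ cannot be local coordinates near any point. Thus the Jacobian $\partial(\tau_1,\tau_2)/\partial(\theta_1,\theta_2)$ vanishes identically.

Write $W_\theta=H(W,\theta)$ locally. Implicit differentiation gives
\[
\frac{\partial\tau_i}{\partial\theta_1}=\frac{H(z_i,\theta_1)}{W_x(\tau_i,\theta_2)},\qquad
\frac{\partial\tau_i}{\partial\theta_2}=-\frac{H(z_i,\theta_2)}{W_x(\tau_i,\theta_2)}.
\]
Hence $H(z_1,\theta_1)H(z_2,\theta_2)=H(z_1,\theta_2)H(z_2,\theta_1)$. Since $z_1,z_2,\theta_1,\theta_2$ are coordinates and $H\ne0$, we obtain $H(z,\theta)=c(z)b_0(\theta)$. Let $\Psi'=1/c$. Then $\partial_\theta\Psi(W)=b_0(\theta)$, so $\partial_x\Psi(W)$ is a non-vanishing function $t'(x)$ of $x$ alone. Therefore $v=b_0/t'$.
\end{proof}

\begin{lemma}
\label{lem:trans}
If $W$ and $r$ are algebraically independent over $\CC$, then the hypothesis of Lemma~\ref{lem:web} holds on a smaller product of discs.
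\end{lemma}

\begin{proof}
Let $V_1=\M\Omega_{\mathcal A}$ and $V_2=\M\Omega_{\mathcal B}$, which are finite-dimensional subspaces of $\Omega_\M$. Define
\[
N=\{\eta\in\Omega_\I\cap(V_1\oplus V_2):\ i_x\eta=0\}.
\]
By (D1), $N$ is finite-dimensional over $\I$ and contains the non-zero element $dr-(\partial_Wr)\,dW$.

Take $\eta=\sum_jc_j\,de_j\in N$, with $c_j,e_j\in\I$. Since $\partial_\theta=v\partial_x$ on $\I$, the Leibniz rule gives
\begin{equation}
\label{eq:lie}
L_\theta\eta=vL_x\eta+(i_x\eta)\,dv=vL_x\eta.
\end{equation}
In the same way, $\nabla\eta:=L_{\partial_W}\eta=W_x^{-1}L_x\eta$.

We claim that $\nabla\eta\in N$. It lies in $\Omega_\I$ because $\partial_W$ preserves $\I$, and $i_x\nabla\eta=0$ by (D3). Write $\eta=\eta_1+\eta_2$ with $\eta_j\in V_j$. Both $L_x$ and $L_\theta$ preserve each summand of $\M\Omega_{\M_1}\oplus\M\Omega_{\M_2}$, so \eqref{eq:lie} implies $L_\theta\eta_1=vL_x\eta_1$. Also $L_\theta V_1\subseteq V_1$ and $L_xV_2\subseteq V_2$, because $\partial_\theta$ vanishes on $\mathcal A$ and $\partial_x$ on $\mathcal B$. Therefore
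\[
L_x\eta=v^{-1}L_\theta\eta_1+L_x\eta_2\in V_1\oplus V_2,
\]
which proves the claim.

For $e\in\I$ we have $\nabla(e\eta)=(\partial_We)\eta+e\nabla\eta$. In a basis of $N$, the equation $\nabla\gamma=0$ is thus a linear system of ordinary differential equations in the variable $W$, with coefficients in $\I$. Shrink the discs around a point where these coefficients are holomorphic, and take a non-zero solution of the system. By (D1), it gives a non-zero $\gamma$ in the space $N$ of the smaller discs. It satisfies $L_x\gamma=0$, and hence $L_\theta\gamma=0$ by \eqref{eq:lie}.

Write $\gamma=\sum_ip_i\,da_i+\sum_js_j\,db_j$, where $(a_i)$ and $(b_j)$ are transcendence bases of $\mathcal A$ and $\mathcal B$, and $p_i,s_j\in\M$. The component of $L_\theta\gamma$ in $\M\Omega_{\M_1}$ is $\sum_i(\partial_\theta p_i)\,da_i$. Hence every $p_i$ lies in $\M_1$. Likewise, $L_x\gamma=0$ gives $s_j\in\M_2$.
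\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
By Lemmas~\ref{lem:web} and~\ref{lem:trans}, we may assume that $\mathcal C=\CC(W,r)\subseteq\I$ has transcendence degree one. It is then the function field of a smooth projective curve $Z$.

\emph{Positive genus.} Take a non-zero holomorphic one-form on $Z$, viewed as an element $\gamma\in\Omega_{\mathcal C}$. By resolution of singularities, $\mathcal A$ and $\mathcal B$ are the function fields of smooth projective varieties $Y_1$ and $Y_2$. By (D2), $\mathcal{AB}$ is the function field of $Y_1\times Y_2$. The inclusion $\mathcal C\subseteq\mathcal{AB}$ defines a dominant rational map $Y_1\times Y_2\dashrightarrow Z$, which is regular outside a set of codimension at least two. By Hartogs' theorem, $\gamma$ is a holomorphic one-form on all of $Y_1\times Y_2$. By the K\"unneth formula, every such form is the sum of a holomorphic one-form on $Y_1$ and one on $Y_2$ \citep{griffiths}. Hence $\gamma\in\Omega_{\mathcal A}+\Omega_{\mathcal B}$, and Lemma~\ref{lem:web} applies.

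\emph{Genus zero.} Now $\mathcal C=\CC(y)$ and $W=R(y)$ for a non-constant rational function $R$. After a M\"obius change of $y$, we may assume $R(\infty)=\infty$, so that $y$ is integral over $\CC[W]$. Consider the ring
\[
\mathcal S=\M_1\otimes_\CC\mathcal B\subset\M.
\]
It contains $W$ and $K$, is stable under $\partial_x$, and has $y$ in its field of fractions. It is a localisation of the coordinate ring of a smooth affine variety over $\M_1$, so it is a Noetherian integrally closed domain. Consequently $y\in\mathcal S$. Substituting $W=R(y)$ in the definition of $r$ gives
\begin{equation}
\label{eq:ode}
K_x=\frac{y_{xx}}{y_x}+\rho(y)\,y_x,
\end{equation}
where $\rho(y)=rR'(y)+R''(y)/R'(y)$ is a rational function of $y$.

No non-zero proper ideal of $\mathcal S$ is stable under $\partial_x$. Indeed, in a non-zero stable ideal, take a non-zero element $\sum_{j=1}^ma_j(x)b_j(\theta)$ with $m$ minimal, and divide it by $a_1$. Its derivative has fewer terms, so it vanishes. The $b_j$ are linearly independent, so the ratios $a_j/a_1$ are constant. The ideal thus contains a non-zero element of $\mathcal B$, which is a unit.

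Let $\mathfrak p$ be a prime ideal of height one, with valuation $\nu$. By the previous paragraph, there is $\pi\in\mathfrak p$ with $\pi_x\notin\mathfrak p$. Since $\partial_x$ maps $\mathfrak p^2\mathcal S_{\mathfrak p}$ into $\mathfrak p\mathcal S_{\mathfrak p}$, we have $\nu(\pi)=1$. Every non-zero $\varphi$ in the field of fractions is $\pi^{\nu(\varphi)}$ times a unit of $\mathcal S_{\mathfrak p}$, so
\begin{equation}
\label{eq:residue}
\frac{\varphi_x}{\varphi}-\nu(\varphi)\frac{\pi_x}{\pi}\in\mathcal S_{\mathfrak p},
\qquad \nu\Big(\frac{\pi_x}{\pi}\Big)=-1.
\end{equation}
We apply this to \eqref{eq:ode}, using $K_x,y,y_x\in\mathcal S$. There are two possibilities.
\begin{itemize}
\item Suppose $\nu(y-c)=0$ for every pole $c\in\CC$ of $\rho$. Then $\rho(y)\in\mathcal S_{\mathfrak p}$, so $y_{xx}/y_x\in\mathcal S_{\mathfrak p}$ and $\nu(y_x)=0$.
\item Suppose $\nu(y-c)=l>0$ for a pole $c$, which is necessarily unique. By \eqref{eq:residue}, $\nu(y_x)=l-1$. If the pole has order $p$, then \eqref{eq:ode} gives $-pl+l-1\ge-1$, so $p=1$. Let $\rho_c$ be the residue. Comparing the coefficients of $\pi_x/\pi$ in \eqref{eq:ode} gives $(l-1)+\rho_cl=0$. In particular, $\rho_c$ is rational.
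\end{itemize}
Let $C$ be the finite set of poles that occur in the second case for some $\mathfrak p$. For every $\mathfrak p$ we have shown that $\nu(y_x)+\sum_{c\in C}\rho_c\,\nu(y-c)=0$. Choose an integer $M\ge1$ such that all $M\rho_c$ are integers. Then
\[
U=y_x^M\prod_{c\in C}(y-c)^{M\rho_c}
\]
has valuation zero at every prime of height one, so it is a unit of $\mathcal S$.

A theorem of \cite{rosenlicht} states that a nowhere vanishing regular function on a product of two irreducible complex varieties is a product of functions on the factors. Both $U$ and $U^{-1}$ lie in $A_0\otimes_\CC B_0$ for some finitely generated subalgebras $A_0\subset\M_1$ and $B_0\subset\mathcal B$. Hence $U=a(x)b(\theta)$.

Shrink the discs around a point where $a$, $b$ and all $y-c$ are holomorphic and non-zero. Let $\Psi$ be a local primitive of $\prod_{c\in C}(\,\cdot-c)^{\rho_c}$. Then $(\partial_x\Psi(y))^M=a(x)b(\theta)$. Taking roots and integrating in $x$, we get $\Psi(y)=c_1(\theta)t(x)+c_0(\theta)$ with $c_1t'\ne0$. Since $\Psi(y)\in\I$, it follows that $v=(c_1't+c_0')/(c_1t')$, which is \eqref{eq:velocity}.
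\end{proof}

We return to the statistical model. Let $\mathcal V$ be the real span of the functions
\[
x\mapsto e^\top\nabla_\theta F(x|\theta)/f(x|\theta),\qquad\theta\in\Theta,\ e\in\R^k,
\]
and write $[v_1,v_2]=v_1v_2'-v_2v_1'$.

\begin{lemma}
\label{lem:algebra}
If a non-constant direction is compressible, then $\dim\mathcal V\le2$ and $\mathcal V$ is closed under the bracket.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:dim}, $W=w\circ F$ and $K=\log f$ have finite rank. Suppose first that $k=1$.

\emph{Step 1: $w$ is analytic on some interval.} Write $W=\sum_{j=1}^ma_j(x)b_j(\theta)$ with $m$ minimal. Choose $\chi_i\in C_c^\infty(\X)$ with $\int\chi_ia_j\,dx=\mathbf 1\{i=j\}$. Then
\[
b_i(\theta)=\int_0^1w(u)\,\chi_i(F^{-1}(u|\theta))\,\partial_uF^{-1}(u|\theta)\,du
\]
is infinitely differentiable. The set $\{F_\theta\ne0\}$ is open and dense, and the set $\{w'(F)\ne0\}$ is open and non-empty. Take an open rectangle in their intersection. There $w(F(x|\theta))$ is smooth in $\theta$ and $F_\theta\ne0$. So $w$ is smooth on the image of the rectangle, and $W$ is smooth on the rectangle.

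On the rectangle, put $\Delta_j=\det(\partial_x^i\partial_\theta^lW)_{0\le i,l\le j}$. Then $\Delta_0\not\equiv0$ and $\Delta_m\equiv0$. Let $j$ be least with $\Delta_j\equiv0$, and choose $(x_0,\theta_0)$ where $\Delta_{j-1}\ne0$. By the chain rule, $\Delta_j$ is a polynomial in $w(F),\dots,w^{(2j)}(F)$ with analytic coefficients. The highest derivative occurs linearly, with coefficient $\Delta_{j-1}(F_xF_\theta)^j$. Fix $\theta=\theta_0$ and use $u=F(x|\theta_0)$ as the variable. Near $F(x_0|\theta_0)$, the equation $\Delta_j=0$ is then an analytic differential equation that can be solved for $w^{(2j)}$. Hence $w$ is analytic there.

\emph{Step 2: the local structure.} The functions $F$, $W$ and $K$, and the factors of $W$ and $K$, extend holomorphically to complex discs centred at $x_0$ and $\theta_0$. We have $v=F_\theta/f$ and $r=-w''(F)/w'(F)^2$, so Proposition~\ref{prop:local} applies. Put $v_i=v(\cdot,\theta_i)$. Since $[1/t',t/t']=1/t'$, equation \eqref{eq:velocity} shows that the Wronskians
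\begin{equation}
\label{eq:wr}
\operatorname{Wr}(v_1,v_2,v_3)\quad\text{and}\quad\operatorname{Wr}(v_1,v_2,[v_1,v_2])
\end{equation}
vanish on a non-empty open set of $(x,\theta_1,\theta_2,\theta_3)$. By the identity theorem they vanish on the original complex discs, and then on $\X\times\Theta^3$.

\emph{Step 3: general $k$.} Given three pairs $(\theta_i,e_i)$, take a smooth path $[0,1]\to\Theta$ that passes through each $\theta_i$ with velocity $e_i$ at an interior time. Approximate it in $C^1$ by polynomial paths in $\Theta$. Along each polynomial path, the submodel is either constant or covered by the case $k=1$. In the limit, both Wronskians in \eqref{eq:wr} vanish for any three generators of $\mathcal V$. Analytic functions with zero Wronskian are linearly dependent, which gives both assertions.
\end{proof}

Part (a) of the next lemma is the classical theorem of \cite{levi}.

\begin{lemma}
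\label{lem:affine}
Let $\phi:\R\to\R$ be continuous, and let $\mu$ and $\sigma>0$ be analytic on $\Theta$, not both constant. Suppose that $\phi((t-\mu(\theta))/\sigma(\theta))$ has finite rank on $\R\times\Theta$.
\begin{enumerate}
\item[(a)] If $\sigma$ is constant, then $\phi$ is an exponential polynomial.
\item[(b)] Let $\sigma$ be non-constant. If $\phi$ is analytic, or if $\mu+\sigma z$ is non-constant for every $z\in\R$, then $\phi$ is a polynomial.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\theta$ and $e\in\R^k$, and denote differentiation along $e$ by a dot. The variable $z=(t-\mu)/\sigma$ satisfies $\dot z=-(\dot\mu+\dot\sigma z)/\sigma$. The successive derivatives of $\phi(z)$ along $e$, taken as distributions in $t$, lie in the finite-dimensional span of the sections. A linear relation among them gives, for some $j$,
\begin{equation}
\label{eq:linear}
(\dot\mu+\dot\sigma z)^j\phi^{(j)}=\sum_{i<j}P_i(z)\phi^{(i)}
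\end{equation}
with polynomials $P_i$. In case (a) the coefficients are constant and we can arrange $\dot\mu\ne0$, which proves the claim.

In case (b), choose $(\theta,e)$ with $\dot\sigma\ne0$. The only singular point of \eqref{eq:linear} in $\CC$ is $z_*=-\dot\mu/\dot\sigma$, so $\phi$ is analytic on $\R\setminus\{z_*\}$. It is also analytic at $z_*$, either by hypothesis or by \eqref{eq:linear} for another pair $(\theta,e)$ with $\dot\mu+\dot\sigma z_*\ne0$. Continuing the solution along rays from $z_*$ shows that $\phi$ is entire.

Now take a linear relation among sections with distinct values of $\sigma$, and solve it for the section with the smallest $\sigma$ that occurs in it. This gives
\[
\phi(z)=\sum_ic_i\,\phi(\kappa_iz+\lambda_i),\qquad 0<\kappa_i<1.
\]
Thus $M(s)=\max_{|z|\le s}|\phi(z)|$ satisfies $M(s)\le CM(\kappa s)$ for some $C$, some $\kappa<1$ and all large $s$. So $\phi$ has polynomial growth, and Liouville's theorem shows that it is a polynomial.
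\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In both types $\log f$ has finite rank, and so does $G^{-1}(F)=(t-\mu)/\sigma$. Hence $w=G^{-1}$ is compressible. We prove the converse.

\emph{Step 1: a basis of $\mathcal V$.} By Lemma~\ref{lem:algebra} and Assumption~\ref{ass:model}, $\dim\mathcal V$ is one or two. In dimension one, write $\mathcal V=\R a$. In dimension two, the bracket of two basis elements is their Wronskian, which is non-zero. So there is a basis $a,b$ with $[a,b]=a$, that is, $(b/a)'=1/a$. The derivative of a meromorphic function has no simple pole. In dimension two, every zero of $a$ therefore has some order $l\ge2$. At that point $b/a$ has a pole of order $l-1$, so $b$ vanishes. In either dimension, $F(x_0|\theta)$ is thus constant in $\theta$ at every zero $x_0$ of $a$.

\emph{Step 2: the model between zeros of $a$.} Let $J$ be a component of $\{a\ne0\}$, and choose the sign of $a$ so that $a>0$ on $J$. By Step~1, the interval $F(J|\theta)$ does not depend on $\theta$. Let $t$ be a primitive of $1/a$ on $J$. Then, on $J$,
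\[
\nabla_\theta F/f=a(x)\{\xi(\theta)+\zeta(\theta)t(x)\}
\]
for some $\R^k$-valued functions $\xi$ and $\zeta$, where $\zeta\equiv0$ exactly when $\dim\mathcal V=1$. The function $Q(u,\theta)=t(F^{-1}(u|\theta))$ satisfies $\nabla_\theta Q=-\xi-\zeta Q$. So $\nabla_\theta\log\partial_uQ=-\zeta$ is free of $u$, and for a fixed $\theta_0$,
\[
Q(u,\theta)=\mu(\theta)+\sigma(\theta)Q(u,\theta_0).
\]
Here $\mu$ and $\sigma>0$ are analytic, $\mu(\theta_0)=0$, $\sigma(\theta_0)=1$ and $\nabla\log\sigma=-\zeta$.

Each increasing map $z\mapsto\mu+\sigma z$ sends $t(J)$ onto itself, so a finite endpoint $z_0$ of $t(J)$ would be fixed by all of them. The identity $\nabla(\mu+\sigma z)=-\xi-\zeta(\mu+\sigma z)$ is affine in $z$, so it holds at $z_0$ and would give $\xi+\zeta z_0\equiv0$. Every element of $\mathcal V$ would then be a constant multiple of $a(x)(t(x)-z_0)$ on $J$, contradicting $a\in\mathcal V$. Hence $t(J)=\R$.

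Thus \eqref{eq:ls} holds on $J$, where $G$ is the inverse of $Q(\cdot,\theta_0)$. With $q=\log G'$, we have
\[
\log f=q((t-\mu)/\sigma)-\log\sigma-\log a.
\]
By Lemma~\ref{lem:affine}, $q$ is an exponential polynomial if $\sigma\equiv1$, and a polynomial otherwise. If $a$ has no zero, then $J=\X$ and the proof is complete.

\emph{Step 3: zeros of $a$ are simple.} Let $x_0\in\X$ be an endpoint of $J$. The function
\[
p(x)=a'(x)+a(x)\,\partial_x\log f(x|\theta_0)
\]
is analytic on $\X$ and equals $q'(t(x))$ on $J$. It is not constant, because $e^q$ is integrable on $\R$. Suppose that $a$ vanishes at $x_0$ to order at least two. Then the functions $(a\partial_x)^jp$, $j\ge1$, vanish at $x_0$ to finite and strictly increasing orders, so they are linearly independent. On $J$ they equal $q^{(j+1)}(t(x))$, which is impossible for an exponential polynomial $q$. So the zero is simple, and $\dim\mathcal V=1$ by Step~1.

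\emph{Step 4: a simple zero gives a scale family.} Rescale $a$ so that $a'(x_0)=1$, and define $p$ and $\xi$ with this $a$. Let $\tilde J$ be the union of $\{x_0\}$ and the two adjacent components of $\{a\ne0\}$. On $\tilde J$, put
\[
s(x)=(x-x_0)\exp\int_{x_0}^x\Big(\frac1{a(y)}-\frac1{y-x_0}\Big)dy.
\]
This function is analytic, with $as'=s$ and $s'>0$. On each side of $x_0$, $\log|s|$ is a primitive of $1/a$, so it has range $\R$ by Step~2. Hence $s(\tilde J)=\R$.

The function $\tilde Q(u,\theta)=s(F^{-1}(u|\theta))$ satisfies $\nabla_\theta\tilde Q=-\xi\tilde Q$. As in Step~2, it follows that $F=\tilde G(s/\tilde\sigma(\theta))$ on $\tilde J$, where $\tilde\sigma$ is non-constant and $\tilde\sigma(\theta_0)=1$. The function $\tilde q=\log\tilde G'$ is analytic on $\R$, so it is a polynomial by Lemma~\ref{lem:affine}(b). Its degree is at least two, since $e^{\tilde q}$ is integrable. Differentiating $\log f(x|\theta_0)=\tilde q(s)+\log s'$ gives $p=1+s\,\tilde q'(s)$, which is unbounded at both ends of $\tilde J$. As $p$ is continuous on $\X$, we conclude that $\tilde J=\X$. The model is therefore of type (ii).
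\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
The log density of $h\circ F$ is $\log f+\log h'(F)$, and $\log h'$ is constant only when $h$ is the identity. Apply Theorems~\ref{thm:dim} and~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dir}]
Since $\log f$ has finite rank, $w$ is compressible exactly when $\phi((t-\mu)/\sigma)$ has finite rank. Necessity in (a) and (b) is Lemma~\ref{lem:affine}. For (c), put $t=\pm e^s$, so that $\phi(t/\sigma)=\phi(\pm e^{s-\log\sigma})$, and apply Lemma~\ref{lem:affine}(a) on each half-line. Conversely, the translates of an exponential polynomial span a finite-dimensional space, as do the compositions of a polynomial with affine maps.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dense}]
Suppose that a non-constant direction is compressible, so that \eqref{eq:ls} holds. The map $w\mapsto w\circ G$ is an isometry from $L^2(0,1)$ onto $L^2(G)$. In type (i), the functions $\cos(\lambda z)$ and $\sin(\lambda z)$, $\lambda\in\R$, span a dense subspace. In type (ii), $G$ has a finite moment generating function, so the polynomials are dense. These functions give compressible directions by Theorem~\ref{thm:dir}.
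\end{proof}

\subsection*{Proofs for Section~\ref{sec:special}}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
If $F=F_0^{c(\theta)}$, then $\log F$ and $\log f$ have finite rank. Conversely, let $\log u$ be compressible. Then \eqref{eq:ls} holds and $\phi=\log G$ is analytic. By Lemma~\ref{lem:affine}, $\phi$ is an exponential polynomial, and it is a polynomial in type (ii). The identity $\phi'=e^{q-\phi}$ extends to $\CC$. So $\phi'$ is an entire function of exponential type without zeros, and Hadamard's factorisation theorem gives $\phi'=Ce^{\lambda z}$. Since $\phi'>0$ on $\R$ and $\phi(+\infty)=0$, we have $C>0$, $\lambda<0$ and $\phi=(C/\lambda)e^{\lambda z}$. This is not a polynomial, so $\sigma\equiv1$ and
\[
\log F(x|\theta)=e^{-\lambda\{\mu(\theta)-\mu(\theta_0)\}}\log F_0(x).
\]
The statement for $\log(1-u)$ follows on replacing $X$ by $-X$. If both directions were compressible, then $u^{c(\theta)}=1-(1-u)^{\tilde c(\theta)}$ for all $u\in(0,1)$. Letting $u\downarrow0$ gives $c\equiv1$, contrary to Assumption~\ref{ass:model}.
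\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Each listed model is covered by Theorem~\ref{thm:main}, with $t$ a multiple of $y$ in (a) and (c), and of $\log y$ in (b). Conversely, assume \eqref{eq:ls} and use $t$ as the observation. Then, with $T$ and $B$ redefined accordingly,
\begin{equation}
\label{eq:full}
q((t-\mu)/\sigma)-\log\sigma=\theta^\top T(t)+B(t)-A(\theta).
\end{equation}

\emph{Type (i).} Differentiation gives $T_j'(t)=-(\partial_{\theta_j}\mu)\,q''(t-\mu)$. The $T_j'$ are linearly independent, so $k=1$ and $\mu'\ne0$. A further derivative in $\theta$ gives $q'''=\lambda q''$ for a real constant $\lambda$. If $\lambda=0$, the model is normal. Otherwise $q(z)=a\lambda z-ce^{\lambda z}+\text{const}$, where $a,c>0$ by integrability. Then $e^{\lambda t(X)}$ is Gamma with shape $a$.

\emph{Type (ii).} By integrability, $q$ has even degree $2m\ge2$ and a negative leading coefficient. After an affine change of its argument, absorbed in $\mu$ and $\sigma$, we may write $q(z)=-z^{2m}+\sum_{j\le2m-2}c_jz^j$. By \eqref{eq:full}, the coefficients of $t,\dots,t^{2m}$ in $q((t-\mu)/\sigma)$ are affine in $\theta$. In particular, $\sigma^{-2m}$ and $\mu\sigma^{-2m}$ are affine. If $k=1$, a shift of $t$ therefore gives
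\begin{equation}
\label{eq:line}
\mu=c\,\sigma^{2m}\quad\text{for some }c\in\R.
\end{equation}

For $m=1$ the model is normal, so let $m\ge2$. If $k\ge2$, there is a segment in $\Theta$ on which $\sigma$ is constant. The coefficients of $t^{2m-1}$ and $t^{2m-2}$ show that both $\mu$ and $\mu^2$ are affine on it, so $\mu$ is constant on it too. This contradicts identifiability. Hence $k=1$, and \eqref{eq:full} and \eqref{eq:line} give
\[
\sigma^{-1}q'(t/\sigma-c\sigma^{2m-1})=\sigma^{-2m}P_1(t)+P_0(t)
\]
for some functions $P_0$ and $P_1$. This is an identity between Laurent polynomials in $\sigma$. If $c\ne0$, the left side has degree $(2m-1)^2-1>0$ in $\sigma$, which is impossible. Thus $c=0$, and comparing powers of $\sigma$ gives $q(z)=-z^{2m}+c_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
The space $E_w$ always contains $T_1',\dots,T_k'$. So (2) means that $E_w=\spn(T_1',\dots,T_k')$, and it implies (1) by \eqref{eq:expand}.

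\emph{(1) implies (2).} Take $x,x'\in\X^{k+1}$ with $\sum_iT(x_i)=\sum_iT(x_i')$, and put
\[
\Delta(\theta)=\sum_{i=1}^{k+1}\{w(F(x_i|\theta))-w(F(x_i'|\theta))\}.
\]
Append the same $n-k-1\ge k$ observations to both samples. Since the $T_j'$ are linearly independent, the sufficient statistic $s$ of the enlarged samples covers an open ball as the appended observations vary. For $s$ in this ball, let $\Pi_s\propto e^{\theta^\top s-nA(\theta)}\Pi$ be the common posterior. By Assumption~\ref{ass:prior}, the Laplace transforms defining $\E_{\Pi_s}[\Delta]$ converge absolutely on the ball. They can thus be differentiated, and (1) gives
\[
\nabla_s\E_{\Pi_s}[\Delta]=\cov_{\Pi_s}[\vartheta,\Delta]=0.
\]
So, for some constant $c$, the integral $\int(\Delta-c)e^{\theta^\top s-nA(\theta)}d\Pi$ vanishes on the ball. By uniqueness of Laplace transforms, $\Delta=c$ holds $\Pi$-a.s. Hence $\sum_iT(x_i)$ is a summary at sample size $k+1$. Theorem~\ref{thm:dim} gives $\min(k+1,d_w)\le k$, so $d_w=k$.

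\emph{(2) is equivalent to (3).} Under either condition the model is one of those in Theorem~\ref{thm:full}. With $\phi=w\circ G$, condition (2) says that the differences of the functions
\begin{equation}
\label{eq:diff}
t\mapsto\sigma^{-1}\phi'((t-\mu)/\sigma),\qquad\theta\in\Theta,
\end{equation}
lie in $\spn(T_j')$. The proof of Theorem~\ref{thm:full} leaves three cases.

In type (i), $T'$ is proportional to $e^{\lambda t}$, and $\phi$ is smooth by Theorem~\ref{thm:dir}. Differentiating \eqref{eq:diff} in $\mu$ shows that $\phi''$ is a multiple of $e^{\lambda z}$. Thus $\phi\in\spn(1,z,z^2)$ if $\lambda=0$, and $\phi\in\spn(1,z,e^{\lambda z})$ otherwise. These are the entries for $\mathcal N(\mu,1)$ and the Gamma.

Next, let the model be the two-parameter normal, or $\mathcal N(c\sigma^2,\sigma^2)$ with $c\ne0$. There is no fixed quantile, so $\phi$ is a polynomial, of degree $p\ge1$ say. The leading term of \eqref{eq:diff} is a non-zero multiple of $\sigma^{-p}t^{p-1}$, which forces $p\le2$. For the two-parameter normal, $\spn(T_j')=\spn(1,t)$ and there is no further condition. In the other model $\spn(T')=\R t$. For $\phi=c_0+c_1z+c_2z^2$, the function \eqref{eq:diff} then equals $c_1/\sigma+2c_2(t/\sigma^2-c)$, so $c_1=0$.

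Finally, let $\mu\equiv0$ and $q(z)=-z^{2m}+\text{const}$, with $m\ge1$. Two different values of $\sigma$ give $\kappa\phi'(\kappa z)-\phi'(z)=Cz^{2m-1}$ for some $\kappa\in(0,1)$ and some $C$. The function $\psi(z)=\phi'(z)-Cz^{2m-1}/(\kappa^{2m}-1)$ then satisfies $\psi(z)=\kappa^j\psi(\kappa^jz)$ for all $j\ge1$. Since $\psi$ is continuous at zero, it vanishes, and $\phi\in\spn(1,z^{2m})$.

In each case, substitution in \eqref{eq:diff} shows that the listed functions do satisfy (2).
\end{proof}

\end{document}
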